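\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathcal Z}

\title{Primal--Dual Policy Learning Across Infeasible Saddles:\\
Feasibility and Sharp Multiplier Growth\\ without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal--dual gradient descent--ascent trains a policy directly against a safety threshold, but the feasibility theorem of Tan et al.\ requires a slow multiplier and a constraint gradient that never vanishes at an unsafe policy. We remove the first requirement and relax the second to allow unsafe strict saddles. With exact gradients and countably many saddles, the unchanged algorithm is asymptotically feasible for almost every initialization and choice of step sizes. With sampled or slightly perturbed gradients and any set of strict saddles, we prove finite-time bounds on the multiplier and the average violation, also for constant steps. When the saddles are finite in number and the dual-to-primal step ratio is $\rho$, the multiplier is $O(1+\sqrt{\rho\log k})$ at iteration $k$. A planar example attains this order, and shows that with exact gradients the multiplier can grow polynomially. Finally, we identify the step-size scale below which unsafe local minima trap the algorithm and above which sufficiently rich noise gives feasibility on every strictly feasible problem.
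\end{abstract}

\section{INTRODUCTION}

A differentiable simulator supplies gradients of both a task cost $J$ and a safety cost $C$. Tan et al.~\cite{tan} use them to train quadrotor policies under a constraint $C(\theta)\le\alpha$ by descent--ascent on the Lagrangian. Their theorem says that the multiplier stays bounded and that $\liminf_k C(\theta_k)\le\alpha$. It concerns exact gradients, vanishing steps and iterates in a compact convex set $\Theta$, and it has two further hypotheses. The dual-to-primal step ratio must tend to zero, and for some $\delta,\nu>0$,
\begin{equation}\label{eq:old}
\theta\in\Theta,\quad C(\theta)\ge\alpha-\delta
\quad\Longrightarrow\quad \|\nabla C(\theta)\|\ge\nu .
\end{equation}

Condition~\eqref{eq:old} is restrictive for obstacle avoidance. Suppose $\Theta$ is invariant under the flow $\dot\theta=-\nabla C$. Under~\eqref{eq:old}, following the flow until $C\le\alpha$ maps $\Theta$ continuously onto its feasible part, which must then be connected. So~\eqref{eq:old} fails if the safe policies passing to the left of an obstacle are separated from those passing to the right. The step-size hypothesis is also far from practice: the experiments of~\cite{tan} list learning rates with ratio $100$.

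We therefore allow unsafe critical points of $C$, provided that each has a direction of negative curvature. The multiplier then grows for as long as the policy lingers near such a point. Moreover, the policy can return there infinitely often, because the multiplier falls again once the constraint holds. Ruling out convergence to a saddle is thus not enough to bound the multiplier.

The paper makes three contributions:
\begin{itemize}
\item A finite-time bound on the multiplier under noisy gradients, for any step ratio and any set of unsafe strict saddles, with a rate for the average violation (Theorem~\ref{thm:main}, Corollary~\ref{cor}).
\item A feasibility theorem for exact gradients that contains the theorem of~\cite{tan}, needs no timescale separation, and generically tolerates saddles (Theorem~\ref{thm:exact}).
\item Converse results on the growth rate, the need for noise, and unsafe local minima (Theorems~\ref{thm:lower} and~\ref{thm:minima}).
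\end{itemize}

\section{RELATED WORKS}

\subsection{Primal--Dual Methods with Nonconvex Constraints}

Slow multipliers are standard in constrained reinforcement learning~\cite{borkar05,tessler}. Borkar's general two-timescale theory~\cite{borkar25} allows many fast equilibria, but assumes that both iterates are bounded. The single-loop methods of~\cite{lu,alacaoglu} have complexity bounds. They add a growing penalty, damp or shorten the dual step, and assume a regularity condition that excludes infeasible stationary points. Without such a condition, safeguarded augmented Lagrangian methods guarantee that cluster points are stationary for the violation~\cite{birgin}. The closest result is that of~\cite{tan}, from which we take the idea that a large multiplier makes the primal step descend on $C$. We know of no earlier multiplier bound for the plain iteration in the presence of infeasible saddles.

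\subsection{Saddle Avoidance and Escape by Noise}

Gradient descent avoids strict saddles from almost every initial point~\cite{lee}, also with vanishing steps~\cite{panageas,musat26}. Generic step sizes are used in~\cite{musat25} to preserve null sets. Our exact-gradient proof adapts these ideas to a diverging multiplier and a noninvertible dual projection.

For noisy iterations, tracking the distance to a center-stable manifold goes back to Pemantle~\cite{pemantle}; see also~\cite{mertikopoulos}. Logarithmic escape times appear in~\cite{kifer,jin}. Our lower bound uses the known mechanism of an attracting heteroclinic cycle whose passage times are capped by noise~\cite{stone}. The scale $1/\log k$ in Theorem~\ref{thm:minima} is that of simulated annealing~\cite{hajek}.

\section{PROBLEM STATEMENT}

\subsection{Problem Formulation}

\paragraph{Objective and Constraint}
Let $J,C:\R^p\to\R$ be twice continuously differentiable and put $g=C-\alpha$. The problem is to minimize $J$ subject to $g\le0$, and its Lagrangian is $\mathcal L=J+\lambda g$. We fix a compact convex set $\Theta$ and call a run \emph{confined} if $\theta_k\in\Theta$ for all $k$.

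\paragraph{Primal-Dual Optimization}
From a fixed $\lambda_0\ge0$, the iteration is
\begin{align}
\theta_{k+1}&=\theta_k-a_k\big(\nabla J(\theta_k)+\lambda_k\nabla C(\theta_k)+(1+\lambda_k)\xi_k\big),\label{eq:primal}\\
\lambda_{k+1}&=\big[\lambda_k+b_k\big(g(\theta_k)+\zeta_k\big)\big]_+ .\label{eq:dual}
\end{align}
The steps $a_k,b_k>0$ are called $\eta^\theta_k,\eta^\lambda_k$ in~\cite{tan}. We write
\[
\rho_k=b_k/a_k,\qquad B_k=\sum_{j<k}b_j,\qquad g_k=g(\theta_k).
\]
The iterates are adapted to a filtration $(\mathcal F_k)$, with conditional expectations $\E_k$. The errors $\xi_k,\zeta_k$ are $\mathcal F_{k+1}$-measurable and satisfy
\[
\E_k\xi_k=0,\qquad \E_k\zeta_k=0,\qquad \|\xi_k\|,|\zeta_k|\le\sigma_k\le\sigma ,
\]
with deterministic $\sigma_k>0$. The case $\xi_k=\zeta_k=0$ is the one analyzed in~\cite{tan}. The factor $1+\lambda_k$ reflects that errors in $\nabla C$ are multiplied by $\lambda_k$. For resampled environments, $J$ and $C$ are the expectations of the batch costs.

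Summing~\eqref{eq:dual} shows that a bound on the multiplier controls the violation:
\begin{equation}\label{eq:tele}
\sum_{k<N}b_k(g_k+\zeta_k)\le\lambda_N-\lambda_0 .
\end{equation}

\subsection{Assumptions}

Let $\Z=\{\theta\in\Theta: g(\theta)>0,\ \nabla g(\theta)=0\}$ be the set of unsafe critical points.

\begin{assumption}\label{as:land}
The gradient $\nabla g$ does not vanish on $\Theta\cap\{g=0\}$, and $\nabla^2g(z)$ has a negative eigenvalue at every $z\in\Z$.
\end{assumption}

Then $\Z$ is compact. Its points may be degenerate and need not be isolated. Condition~\eqref{eq:old} is the case $\Z=\emptyset$. Let $P_z$ be the orthogonal projector onto the negative eigenspace of $\nabla^2g(z)$.

\begin{assumption}\label{as:noise}
There is $c_0\in(0,1]$ such that each $z\in\Z$ has a neighborhood $U_z$ with $\E_k\|P_z\xi_k\|^2\ge c_0\sigma_k^2$ whenever $\theta_k\in U_z$ and $\lambda_k\ge1/c_0$.
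\end{assumption}

This is vacuous when $\Z=\emptyset$. It always holds if $\xi_k$ is drawn uniformly from the sphere of radius $\sigma_k$.

\section{PRIMAL DUAL UPDATES WITH UNSAFE SADDLES}

\subsection{Multiplier Growth and Feasibility Convergence}

Set $q=0$ if $\Z$ is empty, $q=1$ if it is finite and nonempty, and $q=2$ otherwise.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:land} and~\ref{as:noise} there is a constant $K$, depending only on $J,g,\Theta,\sigma,c_0$ and the $U_z$, with the following property. Let $\varepsilon\in(0,1)$ and $N\le\infty$. For $k\le N$, let $\ell_k$ be nondecreasing with
\[
\ell_k\ge\max\Big\{\log\frac{(k+2)^2}{\varepsilon},\ \log\frac1{a_k\sigma_k^2}\Big\},
\quad\text{and put}\quad
\Lambda_k=2\lambda_0+K\Big(1+\max_{j\le k}\sqrt{\rho_j\ell_j^{\,q}}\Big).
\]
Suppose that for all $k<N$,
\begin{equation}\label{eq:small}
Ka_k\Lambda_k\ell_k^3\le1,\qquad
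a_k\sigma_k^2\le(1+a_k/\ell_k)\,a_{k+1}\sigma_{k+1}^2 .
\end{equation}
Then, with probability at least $1-\varepsilon$, we have $\lambda_m\le\Lambda_m$ for every finite $m\le N$ such that $\theta_0,\dots,\theta_{m-1}\in\Theta$.
\end{theorem}

\begin{proof}[Proof sketch]
When the multiplier is near a large value $\lambda$, the policy follows the gradient flow of $g$ on the clock $\lambda\sum a_k$. It becomes strictly feasible within clock time $O(\ell^q)$, and remains so while the multiplier is large. In the meantime the multiplier gains $O(\rho\ell^q/\lambda)$, which is a small fraction of $\lambda$ once $\lambda^2\gg\rho\ell^q$. The Appendix has complete proofs of all results.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:land} and~\ref{as:noise} hold.

(a) Let $N<\infty$, and let $a_k=a$, $b_k=b$, $\sigma_k=\sigma$, $\ell_k=\ell$ and $\Lambda_k=\Lambda$ be constant in Theorem~\ref{thm:main}, with $Ka\Lambda\ell^3\le1$. With probability at least $1-2\varepsilon$, either the run leaves $\Theta$ before iteration $N$, or
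\[
\frac1N\sum_{k<N}C(\theta_k)\le\alpha+\frac{\Lambda}{bN}+\sigma\sqrt{\frac{2\ell}N}.
\]
The last term can be dropped if $\zeta_k\equiv0$.

(b) Let $a_k\propto(k+k_0)^{-\mu}$ and $\sigma_k\propto(k+k_0)^{-\mu'}$, with $0<\mu<1$ and $\mu'\ge0$. Let $b_k$ be nonincreasing, with $B_k\to\infty$ and $a_kB_k\log^3k\to0$. Then almost every confined run satisfies
\[
\lambda_k=O\Big(1+\max_{2\le j\le k}\sqrt{\rho_j\log^qj}\Big),\qquad
\limsup_{N\to\infty}\frac1{B_N}\sum_{k<N}b_kC(\theta_k)\le\alpha .
\]
\end{corollary}

In (b), feasibility needs no condition on the ratio, and the multiplier is bounded whenever $\rho_k=O(\log^{-q}k)$. Since $\mu'$ is arbitrary, a perturbation of any polynomially small size suffices.

\subsection{Exact Gradients}

Here we keep the step conditions of~\cite{tan} except for $\rho_k\to0$:
\begin{equation}\label{eq:steps}
\sum_ka_k=\sum_kb_k=\infty,\qquad a_k(1+B_k)\to0 .
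\end{equation}

\begin{theorem}\label{thm:exact}
Let $\xi_k=\zeta_k=0$, and let Assumption~\ref{as:land} and~\eqref{eq:steps} hold.

(a) If $\Z=\emptyset$, every confined run has $\liminf_kC(\theta_k)\le\alpha$. Its multiplier is bounded if $\sup_k\rho_k<\infty$.

(b) Let $\Z$ be countable. Draw $\theta_0$ from a density, and multiply each $a_k$ and each $b_k$ by a random factor with a density on $[\frac12,1]$, all draws being independent. Then almost every confined run has $\liminf_kC(\theta_k)\le\alpha$.
\end{theorem}

\begin{proof}[Proof sketch]
A run that stays infeasible has $\lambda_k\to\infty$ and converges to a point of $\Z$. A cone argument shows that the states trapped there form a null set. Generic steps keep the dual projection from sending positive mass into this set.
\end{proof}

The factors in (b) may be arbitrarily close to $1$. They serve only to give a meaning to ``almost every step sequence.''

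\section{SHARPNESS}

We now ask how far the conclusions and the hypotheses can be improved.

\subsection{Are the Logarithm and the Noise Necessary?}

\begin{theorem}\label{thm:lower}
There is a problem with $p=2$ that satisfies Assumption~\ref{as:land} with $\Z$ finite and has the following property. Let $\frac12<\mu<1$ and $a_k=(k+k_0)^{-\mu}$, with $k_0$ large enough in terms of $\mu$. Let $\rho_k\le10^{-4}$ be nonincreasing with $B_k\to\infty$. Let $\zeta_k=0$, and let $\xi_k$ be any sequence with $\|\xi_k\|\le(k+k_0)^{-1}$. Then every run with $\theta_0\in\Theta$ and $\lambda_0\le1$ is confined, and
\[
\lambda_k>\tfrac12\sqrt{\rho_k\log k}\quad\text{for infinitely many }k .
\]
If $\xi_k\equiv0$, then $\lambda_k>\frac12\sqrt{kb_k}$ for infinitely many $k$.
\end{theorem}

Take spherical noise of radius $(k+k_0)^{-1}$ in this example. For a constant ratio, Corollary~\ref{cor}(b) and Theorem~\ref{thm:lower} together give
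\[
0<\limsup_{k\to\infty}\frac{\lambda_k}{\sqrt{\log k}}<\infty\quad\text{almost surely}.
\]
If $\rho_k\log k$ is eventually monotone, the multiplier is bounded if and only if $\rho_k=O(1/\log k)$.

With exact gradients and $b_k\propto(k+k_0)^{-\bar\mu}$, where $\mu<\bar\mu<1$, every step condition of~\cite{tan} holds, yet the multiplier grows polynomially along a subsequence. Boundedness therefore cannot be added to Theorem~\ref{thm:exact}(b).

\subsection{Can Unsafe Local Minima Be Allowed?}

On an infeasible run the multiplier amplifies the noise, and $a_kB_k$ acts as a temperature. The answer depends on how it compares with $1/\log k$.

\begin{theorem}\label{thm:minima}
Let $b_k\le1$, and follow each step~\eqref{eq:primal} by projection onto $\Theta$. Assumptions~\ref{as:land} and~\ref{as:noise} are not imposed.

(a) Let $z$ be an interior point of $\Theta$ with $g(z)>0$, $\nabla g(z)=0$ and $\nabla^2g(z)\succ0$. There are $r_*,\Lambda_*,c_*>0$ such that, if $\|\theta_0-z\|\le r_*$, $\lambda_0\ge\Lambda_*$ and $a_k(\lambda_0+B_k)\log(k+2)\le c_*$ for all $k$, then with probability at least $\frac12$ the projection is never active and $\inf_kC(\theta_k)>\alpha$.

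(b) Let~\eqref{eq:steps} hold with $a_kB_k\log k\to\infty$. Suppose there are $\theta^\circ\in\Theta$ and $\nu,p_0\in(0,1)$ such that
\begin{equation}\label{eq:good}
\Prob\big(\langle\nabla C(\theta_k)+\xi_k,\ \theta_k-\theta^\circ\rangle\ge\nu\mid\mathcal F_k\big)\ge p_0
\quad\text{whenever }g_k\ge0 .
\end{equation}
Then $\liminf_kC(\theta_k)\le\alpha$ almost surely.
\end{theorem}

By (a), the curvature condition in Assumption~\ref{as:land} is necessary for Theorems~\ref{thm:main} and~\ref{thm:exact} at nondegenerate interior critical points. Condition~\eqref{eq:good} holds for every $C$ with a strictly feasible point $\theta^\circ\in\Theta$, if $\xi_k$ is uniform on a fixed sphere of radius above $\max_\Theta\|\nabla C\|$. The steps $a_k\sim k^{-1/3}$ and $b_k\sim k^{-2/3}/\sqrt{\log k}$ meet the conditions of both (b) and~\cite{tan}.

\section{CONCLUSIONS}

Plain descent--ascent reaches feasibility without timescale separation and in the presence of unsafe strict saddles. For finitely many saddles, the worst-case multiplier under noise has order $1+\sqrt{\rho\log k}$. We do not know whether the exponent $q=2$ is optimal for infinite saddle sets. As in~\cite{tan}, Theorems~\ref{thm:main} and~\ref{thm:exact} concern smooth costs and runs that remain in a compact set. They certify averages or subsequences, not the last iterate.

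\appendices
\section{Convergence Analysis}

\subsection{Notation and Two Lemmas}

Put $G=1+\sigma+\max_\Theta|g|$, so that $\lambda_k\le\lambda_0+GB_k$ while the run is in $\Theta$. The letters $L$ and $c$ denote large and small positive constants that depend only on the problem data and may change between occurrences. Derivatives are bounded on the unit neighborhood of $\Theta$.

\begin{lemma}\label{lem:drift}
Let $j\le\tau$ be stopping times. For $j\le k<\tau$, let $X_k$ be $\mathcal F_{k+1}$-measurable with $|X_k|\le L$ and $\E_kX_k\le-c$, and let $\beta_k\in[0,\bar\beta]$ be $\mathcal F_k$-measurable. Then for $x>0$,
\[
\Prob\Big(\sup_{j\le m\le\tau}\sum_{k=j}^{m-1}\beta_kX_k\ge x\Bigm|\mathcal F_j\Big)\le\exp\Big(-\frac{2cx}{L^2\bar\beta}\Big).
\]
\end{lemma}

\begin{proof}
By Hoeffding's lemma, the exponential of $2c/(L^2\bar\beta)$ times the stopped sum is a supermartingale. Apply the maximal inequality.
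\end{proof}

\begin{lemma}\label{lem:escape}
Let $A$ be a symmetric matrix with a positive eigenvalue, $P$ the orthogonal projector onto its positive eigenspace, and $\kappa\in(0,\frac12]$. There are $\epsilon_0,c_1,L_1>0$, depending only on $A$ and $\kappa$, such that the following holds.

Let $\mathcal D$ be a closed convex subset of the unit ball. For $j\le k\le m$, let $R_k$ be a deterministic $\epsilon_0$-Lipschitz map on $\mathcal D$ with $\|R_k\|\le1$, and let $s_k\in(0,\epsilon_0]$ and $\varsigma_k>0$ be deterministic with $s_k\varsigma_k^2\le1$. Assume $s_k\varsigma_k^2\le(1+\epsilon_0s_k)s_{k+1}\varsigma_{k+1}^2$ for $k<m$. Let $(z_k)$ be adapted and $\tau$ a stopping time such that, whenever $k<\tau$, we have $z_k\in\mathcal D$ and
\begin{gather*}
z_{k+1}=z_k+s_k\big(Az_k+R_k(z_k)+\chi_k\big),\\
\E_k\chi_k=0,\qquad\|\chi_k\|\le\varsigma_k,\qquad\E_k\|P\chi_k\|^2\ge2\kappa\varsigma_k^2 .
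\end{gather*}
Then
\[
\Prob(\tau>m\mid\mathcal F_j)\le\frac{L_1}{s_j\varsigma_j^2}\exp\Big(-c_1\sum_{k=j}^{m-1}s_k\Big).
\]
\end{lemma}

\begin{proof}
\emph{Reference orbits.} Extend $R_k$ to the whole space by composing it with the projection onto $\mathcal D$. Define
\[
S_k(z)=z+s_k(Az+R_k(z)),\qquad W_k=\{z:P\,S_{m-1}\circ\dots\circ S_k(z)=0\},
\]
with $W_m=\ker P$. These sets are closed, and $S_k(W_k)\subset W_{k+1}$.

Let $\gamma$ be the least positive eigenvalue of $A$, and let $D_i$ be the inverse of $I+s_iA$ on the range of $P$. An orbit $\bar z_{i+1}=S_i(\bar z_i)$ has $\bar z_k\in W_k$ exactly when
\[
P\bar z_k=-\sum_{i=k}^{m-1}s_iD_k\cdots D_i\,PR_i(\bar z_i).
\]
The right side is continuous in $\bar z_k$, and its norm is at most $\sum_is_i\prod_{l=k}^i(1+\gamma s_l)^{-1}\le1/\gamma$. Hence $\|P\bar z\|\le1/\gamma$ on $W_k$. By Brouwer's theorem, $W_k$ contains a point with any prescribed component in $\ker P$.

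Let $Q(d)=\|Pd\|^2-\kappa\|(I-P)d\|^2$, with bilinear form $Q(\cdot,\cdot)$, and put
\[
\Phi_k=\max_{\bar z\in W_k}Q(z_k-\bar z).
\]
By the preceding facts, the maximum is attained, $\Phi_k\ge0$, and $\Phi_k\le(1+1/\gamma)^2$ for $k<\tau$. As a supremum of continuous functions, $\Phi_k$ is a Borel function of $z_k$.

\emph{One step.} Fix $k<\min(\tau,m)$ and a maximizer $\bar z$, and drop the index from $s,\varsigma,\chi$. Put $d=z_k-\bar z$, $u=\|Pd\|^2\ge\Phi_k$ and $e=S_k(z_k)-S_k(\bar z)$. Since $Q(d)\ge0$, we have $\|d\|^2\le(1+1/\kappa)u$. Also $Q(d,Ad)\ge\gamma u$, because $A\preceq0$ on $\ker P$. For small $\epsilon_0$ it follows that $\|e\|^2\le Lu$ and
\[
Q(e)\ge\Phi_k+2\gamma su-Ls(\epsilon_0+s)u\ge\Phi_k+\gamma su .
\]
Now $z_{k+1}-S_k(\bar z)=e+s\chi$ and $S_k(\bar z)\in W_{k+1}$. Therefore
\[
\Phi_{k+1}\ge\max\{0,\Phi_k+X\},\qquad X=\gamma su+2sQ(e,\chi)+s^2Q(\chi),
\]
where
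\[
\E_kX\ge\gamma su+\kappa s^2\varsigma^2,\qquad |X-\gamma su|\le L(s\varsigma\sqrt u+s^2\varsigma^2).
\]
Choose $L_2$ so that $u\ge L_2\varsigma^2$ forces $X\ge\gamma su/2$. If instead $u<L_2\varsigma^2$, the last display gives $X^2\le L_3s\varsigma^2\,\E_kX$ for a constant $L_3$. Put $v_k=2L_3s_k\varsigma_k^2$ and $Y=\Phi_k+v_k$.

In the first case $Y\le Lu$, so $\Phi_{k+1}+v_k\ge(1+cs)Y$. In the second case we use
\[
\frac1{\max\{0,\Phi_k+X\}+v_k}\le\frac1Y-\frac X{Y^2}+\frac{X^2}{Y^2v_k}.
\]
For $X\ge-\Phi_k$ this follows from the identity $\frac1{Y+X}=\frac1Y-\frac X{Y^2}+\frac{X^2}{Y^2(Y+X)}$. As $X$ decreases below $-\Phi_k$, the left side is constant and the right side grows. The conditional mean of the right side is at most $1/Y-\E_kX/(2Y^2)$, and $\E_kX\ge csY$.

In both cases, then, $\E_k(\Phi_{k+1}+v_k)^{-1}\le(1-2c_1s)/Y$, with $c_1$ independent of $\epsilon_0$. Take $\epsilon_0\le c_1$. Since $v_k\le(1+\epsilon_0s_k)v_{k+1}$,
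\[
\E_k\frac{\mathbf 1_{\tau>k+1}}{\Phi_{k+1}+v_{k+1}}\le e^{-c_1s_k}\frac{\mathbf 1_{\tau>k}}{\Phi_k+v_k}.
\]
Iterate this, using $\Phi_j+v_j\ge v_j$ and $\Phi_m+v_m\le L$ on $\{\tau>m\}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use a constant $M\ge1$, fixed in Step 4, and take $K$ large in terms of $M$. The constants $L,c$ depend on neither. Choose $\delta>0$ such that $\nabla g\ne0$ on $\Theta\cap\{|g|\le2\delta\}$.

\emph{Step 1: reduction to one excursion.} Suppose the conclusion first fails at $m$. Let $n-1$ be the last index before $m$ with $\lambda_{n-1}\le\Lambda_m/2$. By~\eqref{eq:small}, $b_k\le a_k\Lambda_k^2/K^2\le\Lambda_k/K^3$, so $\Lambda_m/2<\lambda_n\le2\Lambda_m/3$. Hence $n<m$, $\lambda_m\ge\frac32\lambda_n$, and every $k\in[n,m)$ satisfies
\begin{equation}\label{eq:window}
k<N,\qquad\theta_k\in\Theta,\qquad\lambda_n/2\le\lambda_k\le\Lambda_k\le2\lambda_n .
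\end{equation}

Now fix a deterministic $n$, condition on $\mathcal F_n$, and suppose~\eqref{eq:window} holds at $k=n$. Let $\tau$ be the first later index at which it fails. Put $\ell=\ell_n\ge1$ and $w_k=\lambda_k/\lambda_n$. Since $\sum_ne^{-\ell_n}\le\varepsilon$, it suffices to prove
\begin{equation}\label{eq:goal}
\Prob\big(w_k\ge\tfrac32\text{ for some }k\in[n,\tau]\mid\mathcal F_n\big)\le e^{-\ell}.
\end{equation}

Set $s_k=a_k\lambda_n$ and $\varrho_k=\rho_k/\lambda_n^2$, and define the clock $t_k=\sum_{i=n}^{k-1}s_i$. The interval $\mathcal I=\{k\ge n:k<N,\ \Lambda_k\le2\lambda_n\}$ is determined by $\mathcal F_n$ and contains $[n,\tau)$. On it,
\begin{equation}\label{eq:scales}
\lambda_n\ge\frac K2,\qquad s_k\le\frac1{K\ell_k^3},\qquad\varrho_k\le\frac4{K^2\ell^q}.
\end{equation}
For $k<\tau$ the dual projection is therefore inactive, and
\[
\theta_{k+1}=\theta_k-s_k(f_k+\xi_k'),\qquad w_{k+1}=w_k+s_k\varrho_k(g_k+\zeta_k).
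\]
Here $f_k=w_k\nabla g(\theta_k)+\nabla J(\theta_k)/\lambda_n$, and $\xi_k'$ is $\xi_k$ times the factor $(1+\lambda_k)/\lambda_n\in[\frac12,3]$.

Let $T=M\ell^q$, and let $\tau_1$ be the first $k\ge n$ with $k=\tau$, or $g_k\le-\delta$, or $t_k\ge T$. Then
\begin{equation}\label{eq:var}
\sum_{k=n}^{\tau_1-1}|w_{k+1}-w_k|\le\frac{8GM}{K^2},\qquad
\sum_{k\in\mathcal I,\ t_k<T}s_k^2\le\frac{2M}{K\ell}.
\end{equation}

\emph{Step 2: stays near a saddle are short.} Fix $z\in\Z$ and put $H=\nabla^2g(z)$. Before $\tau_1$, the vector $z_k=(\theta_k-z,\,w_k-1)$ obeys the recursion of Lemma~\ref{lem:escape} with $A=\operatorname{diag}(-H,0)$, $\chi_k=(-\xi_k',\varrho_k\zeta_k)$ and
\[
R_k=\big(H(\theta-z)-w\nabla g(\theta)-\nabla J(\theta)/\lambda_n,\ \ \varrho_kg(\theta)\big).
\]
Take $\varsigma_k=4\sigma_k$, $\kappa=c_0/128$ and $\mathcal D=\{\|\theta-z\|\le r_z,\ |w-1|\le r_z\}$. For a small $r_z\le\frac12$ and all large $K$, the maps $R_k$ are $\epsilon_0$-Lipschitz and bounded by $1$ on $\mathcal D$, because $\nabla g(z)=0$. The other hypotheses follow from Assumption~\ref{as:noise}, \eqref{eq:small} and~\eqref{eq:scales}, as $a_k/\ell_k\le s_k/\lambda_n$. By~\eqref{eq:var}, $|w_k-1|\le r_z$ up to $\tau_1$.

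Cover $\Z$ by finitely many open \emph{inner} balls $B(z,r_z/4)$, and call the corresponding closed balls of radius $r_z$ \emph{outer}. If $\Z$ is finite, take the outer balls disjoint. Let $r$ be their least radius, with $r=1$ if $\Z=\emptyset$.

For $j\in\mathcal I$ with $t_j<T$, condition~\eqref{eq:small} and $\lambda_n\ge M$ give
\[
s_j\sigma_j^2\ge\lambda_na_n\sigma_n^2\,e^{-T/(\lambda_n\ell)}\ge Me^{-2\ell}.
\]
In particular there are at most $2\sigma^2\ell^2e^{2\ell}$ such indices. Apply Lemma~\ref{lem:escape} from each of them and for each outer ball. By a union bound, outside an event of probability $e^{-\ell}/4$, no stay in one outer ball before $\tau_1$ lasts more than clock time $L\ell$.

\emph{Step 3: an energy bound.} Apply the maximal Azuma--Hoeffding inequality coordinatewise, using~\eqref{eq:var}. Outside an event of probability $Le^{-cK\ell/M}\le e^{-\ell}/4$, the sums of $s_k\xi_k'$ and of $s_k\langle f_k,\xi_k'\rangle$ over every subinterval of $[n,\tau_1)$ have norm at most $r/4$. The bounded quantity $F_k=w_kg_k+J(\theta_k)/\lambda_n$ satisfies
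\[
F_{k+1}\le F_k-s_k\|f_k\|^2-s_k\langle f_k,\xi_k'\rangle+Ls_k^2+L|w_{k+1}-w_k| .
\]
Summing gives
\begin{equation}\label{eq:energy}
\sum_{k=n}^{\tau_1-1}s_k\|f_k\|^2\le L .
\end{equation}

\emph{Step 4: the policy becomes feasible.} Call $k\in[n,\tau_1)$ \emph{free} if $\theta_k$ lies in no inner ball. At free indices $\|\nabla g(\theta_k)\|$ is bounded below by compactness, so $\|f_k\|\ge c$ for large $K$. By~\eqref{eq:energy}, free indices take total clock time at most $L$.

Cover the other indices by successive \emph{sojourns}. A sojourn starts at the first uncovered index in an inner ball. It ends on leaving the corresponding outer ball, in which case it is complete, or at $\tau_1$. By Step 2 it lasts at most $L\ell$. We count the sojourns.
\begin{itemize}
\item If $q=0$, there are none.
\item If $q=1$, the indices of a complete sojourn after its last visit to the inner ball are free. They cover distance at least $r/2$ at bounded speed, and so use free time at least $c$. There are thus at most $L$ sojourns.
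\item If $q=2$, a complete sojourn has displacement at least $3r/4$, so it contributes at least $r/2$ to $\sum s_k\|f_k\|$. By Cauchy--Schwarz and~\eqref{eq:energy}, there are at most $L\sqrt T$ sojourns.
\end{itemize}
In every case $t_{\tau_1}\le L\sqrt M\,\ell^q$. Fix $M>L^2$. Then $t_{\tau_1}<T$, so either $\tau_1=\tau$ or $g_{\tau_1}\le-\delta$. By~\eqref{eq:var}, $w_k<\frac54$ for $k\le\tau_1$.

\emph{Step 5: it stays feasible.} For $k<\tau$ with $-2\delta\le g_k\le0$, the variable $X_k=(g_{k+1}-g_k)/s_k$ is bounded and
\[
\E_kX_k\le-\tfrac12\|\nabla g(\theta_k)\|^2+L/\lambda_n+Ls_k\le-c .
\]
Suppose $g$ rises from at most $-\delta$ to above $-\delta/2$ before $\tau$. At the last preceding index $j$ with $g_j\le-\delta$ we have $g_j\ge-2\delta$, since steps are small. Apply Lemma~\ref{lem:drift} from each fixed $j\ge n$, stopping at $\tau$ or on leaving the band, with $\bar\beta=1/(K\ell_j)$. The probability of any such rise is at most $\sum_{j\ge n}e^{-cK\ell_j}\le e^{-\ell}/4$.

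Finally, apply Lemma~\ref{lem:drift} from $\tau_1$ to $X_k=g_k+\zeta_k$ with $\beta_k=s_k\varrho_k$, stopping at $\tau$ or when $g_k>-\delta/2$. By~\eqref{eq:scales}, the probability that $w$ gains $\frac14$ is at most $e^{-\ell}/4$. Outside the four exceptional events, $w_k<\frac32$ up to $\tau$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) follows from Theorem~\ref{thm:main}, \eqref{eq:tele} and Azuma's inequality for $\sum\zeta_k$.

For (b), apply Theorem~\ref{thm:main} conditionally from a late iteration $n$, with $\varepsilon=1/n$ and $\ell_k$ a large fixed multiple of $\log k$. For $k\ge n$ we have $\lambda_n\le\lambda_0+GB_k$ and $a_k\max_{j\le k}\sqrt{\rho_j}\le\sqrt{b_0a_k}$. Consecutive values of $a_k\sigma_k^2$ have ratio $1+O(1/k)$. So~\eqref{eq:small} holds when $n$ is large, and letting $n\to\infty$ gives the bound on $\lambda_k$ almost surely.

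Since $b_j\le B_j/j$, we have $\rho_j\log^2j=O(B_j)$, and hence $\lambda_N=O(\sqrt{B_N})$. Moreover $\sum b_k^2/B_{k+1}^2<\infty$ for bounded $b_k$. Martingale convergence and Kronecker's lemma give
\begin{equation}\label{eq:slln}
\sum_{k<N}b_k\zeta_k=o(B_N)\quad\text{almost surely}.
\end{equation}
Now divide~\eqref{eq:tele} by $B_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\emph{Infeasible runs approach $\Z$.} Consider a confined run with $\liminf g_k>0$. Eventually $\lambda_k$ increases to infinity, so $\Delta_k=|1/\lambda_{k+1}-1/\lambda_k|$ is summable from some index on. By~\eqref{eq:steps}, $s_k=a_k\lambda_k$ tends to zero and $\sum s_k=\infty$. Put $F_k=g_k+J(\theta_k)/\lambda_k$ and $f_k=\nabla g(\theta_k)+\nabla J(\theta_k)/\lambda_k$. Then $\theta_{k+1}=\theta_k-s_kf_k$, and for large $k$,
\[
F_{k+1}\le F_k-\tfrac12s_k\|f_k\|^2+L\Delta_k,\qquad
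\big|\|f_{k+1}\|^2-\|f_k\|^2\big|\le L(s_k\|f_k\|^2+\Delta_k).
\]
The first inequality gives $\sum s_k\|f_k\|^2<\infty$. The second then shows that $\|f_k\|$ converges, necessarily to zero. So all cluster points of $\theta_k$ lie in $\Z$, which proves the first claim of (a).

\emph{Boundedness in (a).} Here~\eqref{eq:old} holds for some $\delta,\nu$. As in~\cite{tan}, Taylor's formula and $a_k(1+\lambda_k)\to0$ give a constant $\Lambda$ with the following property. For large $k$ we have $a_k\le1$ and $|g_{k+1}-g_k|\le\delta$, and $g_{k+1}\le g_k-a_k$ whenever $g_k\ge-\delta$ and $\lambda_k\ge\Lambda$.

Let $R=\sup\rho_k$ and $V_k=\lambda_k+RG[g_k]_+$, and suppose $\lambda_k\ge\Lambda$. If $g_k>0$, then $b_kg_k\le RG\min(a_k,g_k)$, so $V_{k+1}\le V_k$. If $g_k\le0$, then $g_{k+1}\le0$ and again $V_{k+1}\le V_k$. When $\lambda_k<\Lambda$, we have $V_{k+1}\le\Lambda+2RG$. Thus $V_k$ is bounded. This argument, like that of~\cite{tan}, needs only one continuous derivative of $J$.

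\emph{The trapped set is null.} In (b), the cluster set of an infeasible confined run is connected, because its steps tend to zero. It is also countable, so it is a single point $z\in\Z$.

Fix $z$. Put $H=\nabla^2g(z)$ and $P=P_z$, and let $-\gamma$ be the negative eigenvalue of $H$ nearest zero. Let $\epsilon=\min(\gamma/6,1/2)$. Take a small closed ball $U$ about $z$, a large $\Lambda$ and a large $n$, and fix the steps from iteration $n$ onward. Let $\mathcal N$ be the closed set of states at time $n$ whose orbit stays in $U\cap\Theta$ and for which $\Lambda\le\lambda_n\le\lambda_0+GB_n$. Here $B_n$ is computed without the random factors.

For two such orbits put $d_k=\theta_k'-\theta_k$, $\omega_k=(\lambda_k'-\lambda_k)/\lambda_k$ and $s_k=a_k\lambda_k$. Our choices ensure $s_k\|H\|\le1$ and
\begin{align*}
d_{k+1}&=(I-s_kH)d_k+s_ke_k,&\|e_k\|&\le\epsilon(\|d_k\|+|\omega_k|),\\
\omega_{k+1}&=\frac{\lambda_k\omega_k+b_k(g(\theta_k')-g_k)}{\lambda_k+b_kg_k},&|g(\theta_k')-g_k|&\le\epsilon g_k\|d_k\| .
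\end{align*}
In particular $|\omega_{k+1}|\le\max(|\omega_k|,\epsilon\|d_k\|)$, whatever the size of $b_k$.

Suppose $\|(I-P)d_k\|$ and $|\omega_k|$ are at most $\|Pd_k\|$. Then $\|e_k\|\le\frac\gamma2\|Pd_k\|$, so
\[
\|Pd_{k+1}\|\ge(1+\gamma s_k/2)\|Pd_k\|\ge\max\{\|(I-P)d_{k+1}\|,|\omega_{k+1}|\}.
\]
Hence, if $\omega_n=0$ and $d_n=Pd_n\ne0$, then $\|d_k\|\to\infty$, which is impossible. Each section of $\mathcal N$ at fixed $\lambda$ therefore meets every line parallel to a negative eigenvector at most once. By Fubini's theorem the section is Lebesgue null.

\emph{Null sets are not hit.} Let $\pi$ be Lebesgue measure on $[0,\infty)$ plus unit masses at $0$ and $\lambda_0$. We show by induction that the law of $(\theta_k,\lambda_k)$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\pi$. This holds at $k=0$. If $S$ is null, so is
\[
S'=S\cup\big\{(\theta,\lambda):\pi\{\lambda':(\theta,\lambda')\in S\}>0\big\}.
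\]
Condition on $\theta_k,\lambda_k$ and the realized $a_k$, which determine $\theta_{k+1}$. Then $\lambda_{k+1}=\lambda_k$ if $g_k=0$, and otherwise the law of $\lambda_{k+1}$ is absolutely continuous with respect to $\pi$. Thus
\[
\Prob\big((\theta_{k+1},\lambda_{k+1})\in S\big)\le\Prob\big((\theta_{k+1},\lambda_k)\in S'\big).
\]
The determinant of $I-a_k\nabla_\theta^2\mathcal L(\theta_k,\lambda_k)$ is a nonzero polynomial in $a_k$, so it almost surely does not vanish. For fixed $a_k$ and $\lambda_k$, the primal map is a local diffeomorphism where this determinant is nonzero, and there it pulls null sets back to null sets. The right side is therefore zero, which completes the induction.

The state at time $n$ is independent of the steps from $n$ onward, so it lies in $\mathcal N$ with probability zero. A union over $z$ and $n$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

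\begin{proof}
\emph{The problem.} Let $\theta=(x,y)$, $\Theta=[-2,4]\times[-1,1]$ and $\psi(x)=[(x-1)(3-x)]_+^3$. Define
\begin{align*}
g&=x+\psi(x)(1-y^2)^2+[-1-x]_+^3(1+30y^2),\\
J&=-3x-\tfrac12x^2-24[x-1]_+^3+300[x-3]_+^3+\tfrac12M_2y^2,
\end{align*}
with $M_2\ge2$ chosen below. The graph of $g$ is a slope carrying a symmetric hill. The objective pushes the policy over the hill, and it must go around the hill to return.

The only critical point of $g$ with $x\le1$ is $(-1-3^{-1/2},0)$, where $-2<g<-1$. The other critical points in $\Theta$ have $1<x<3$, $y=0$ and $\psi'(x)=-1$. They are finite in number, and $g>1$ and $\partial_y^2g=-4\psi<0$ at each. So Assumption~\ref{as:land} holds.

Write $\partial_yg=y\varphi$, where $\varphi=60[-1-x]_+^3-4\psi(x)(1-y^2)$. Take a smooth $\Psi$ with $0\le\Psi'\le1$, $\Psi'=1$ on $(-\infty,0]$ and $\Psi'=0$ on $[1,\infty)$. For a large $M_1$,
\begin{equation}\label{eq:key}
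\varphi+4g+M_1\Psi'(g)\|\nabla g\|^2\ge0\quad\text{on }\Theta .
\end{equation}
Indeed, for $x\ge1$ we have $\varphi\ge-4$ and $g\ge1$, while for $x\le1$ we have $\varphi\ge0$. This leaves the compact set $\{g\le0\}$, whose only critical point has $\varphi+4g>60\cdot3^{-3/2}-8>0$.

Where $\Psi'(g)>0$ we have $x<1$, and hence $\partial_yg\,\partial_yJ\ge0$. So $\Psi'(g)\langle\nabla g,\nabla J\rangle\ge-L_0$, with $L_0\ge0$ independent of $M_2$. Set $M_2=M_1L_0+2$.

\emph{Confinement.} While the run is in $\Theta$, $1+\lambda_k=O((k+k_0)^{1-\mu})$. For large $k_0$, the quantities
\[
a_k(1+\lambda_k),\qquad(1+\lambda_k)\|\xi_k\|,\qquad\sum_ka_k(1+\lambda_k)\|\xi_k\|
\]
are therefore as small as we wish. Each coordinate of the noiseless primal update is then increasing in that coordinate, so it suffices to check the faces of $\Theta$. On each face the inward component of $-\nabla_\theta\mathcal L$ is at least $1$, which exceeds the noise. The run is thus confined.

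\emph{The equilibrium $x=0$, $\lambda=3$ is avoided.} Put $v=\lambda-3$ and $E=(x-v)^2+v^2$. For $|x|\le1$ we have $g=x$ and $-\partial_x\mathcal L=x-v$. If $E_k\le\frac12$, then $|x_k|,|v_k|\le1$, and convexity of $E$ gives
\[
E_{k+1}\ge E_k+2(a_k-b_k)(x_k-v_k)^2+2b_kv_k^2-2a_k(1+\lambda_k)\|\xi_k\| .
\]
We have $E_0\ge4$, and both the single steps and the total noise are small. Hence $E_k\ge\frac25$ for all $k$, and so
\begin{equation}\label{eq:strip}
|x_k|\le\tfrac1{10}\quad\Longrightarrow\quad|v_k|\ge\tfrac13 .
\end{equation}

\emph{A small multiplier forces $y_k\to0$.} Let $\Gamma_k=\log k$ for the first claim and $\Gamma_k=ka_k$ for the second. Put $t_k=\sum_{j<k}a_j$, so that $\Gamma_k\le t_k$ for large $k$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\lambda_k^2\le\rho_k\Gamma_k/4\quad\text{for all large }k .
\end{equation}
Then $a_k(1+\lambda_k)^2\to0$, because $\mu>\frac12$. Taylor's formula gives
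\[
\Psi(g_{k+1})-\Psi(g_k)\le-a_k\lambda_k\Psi'(g_k)\|\nabla g(\theta_k)\|^2+a_k(L_0+o(1)).
\]
Also $\lambda_{k+1}^2-\lambda_k^2\ge2b_k\lambda_kg_k$. The second coordinate obeys
\[
y_{k+1}=(1-a_km_k)y_k+O\big(a_k(1+\lambda_k)\|\xi_k\|\big),\qquad m_k=M_2+\lambda_k\varphi(\theta_k).
\]
By~\eqref{eq:key} and the two preceding inequalities, for large $k$,
\[
-a_km_k\le-a_k+\frac{2(\lambda_{k+1}^2-\lambda_k^2)}{\rho_k}-M_1\big(\Psi(g_{k+1})-\Psi(g_k)\big).
\]
Since $1/\rho_k$ is nondecreasing, summation by parts yields, for large $j\le k$,
\[
0<\prod_{i=j}^{k-1}(1-a_im_i)\le L\exp\big(2\lambda_k^2/\rho_k-(t_k-t_j)\big)\le Le^{\Gamma_k/2-(t_k-t_j)} .
\]
For the second claim there is no noise, and $y_k=O(e^{-t_k/2})$. For the first, splitting the sum at $k/2$ shows that $\sum_{1\le j<k}a_jj^{-\mu}e^{-(t_k-t_{j+1})}=O(k^{-\mu})$, so $y_k=O(k^{1/2-\mu})$. In both cases $y_k\to0$.

\emph{The policy then stays infeasible.} We show that $x_k\ge\frac1{10}$ for all large $k$. Suppose $x<\frac1{10}$ at a late iteration. We first check that the run then reaches a state with $|x|\le\frac1{10}$ and $v\le-\frac13$. Speeds refer to the clock $t_k$.

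If the run is in the strip $|x|\le\frac1{10}$ with $v\ge\frac13$, then by~\eqref{eq:strip} $v$ keeps its sign and $x$ exits to the left. The run cannot stay in $\{x<-\frac1{10}\}$. There $g\le-\frac1{10}$ for small $y$, so $\lambda$ would reach $0$, after which $x$ would increase at speed at least $\frac12$. It therefore enters the strip from the left. This requires $v<0$, and so $v\le-\frac13$.

On $-\frac1{10}\le x\le3$ we have $g\le4$ and $\psi'\le24[x-1]_+^2$. As long as $\lambda\le\frac{11}4$, it follows that $-\partial_x\mathcal L\ge3+x-\lambda\ge\frac3{20}$ there. So $x$ increases at speed at least $\frac1{10}$ and reaches $\frac52$ within time $27$. Meanwhile $\lambda$ gains at most $108\cdot10^{-4}<\frac1{12}$, so the bound $\lambda\le\frac{11}4$ does persist.

At $x=\frac52$ and for small $y$, we have $\partial_xJ<-1$ and $\partial_xg=1-\frac{27}{16}(1-y^2)^2<0$. By the argument used for confinement, $x\ge\frac52$ from then on.

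Thus $g_k\ge\frac1{10}$ eventually, and $\lambda_k\ge B_k/10-O(1)$. But~\eqref{eq:contra} gives $\lambda_k^2\le\rho_kt_k\le B_k$. This is impossible, since $B_k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minima}}

\begin{proof}
Put $h_k=a_k(1+\lambda_k)\le a_k(1+\lambda_0+GB_k)$. Before projection, the primal increment is $-h_k\big(\nabla g(\theta_k)+\xi_k+O(1/(1+\lambda_k))\big)$.

(a) Choose $r_*$ so that the ball of radius $3r_*$ about $z$ lies in $\Theta$, with $g\ge c$ and $\langle\nabla g,\theta-z\rangle\ge c\|\theta-z\|^2$ on it. Stop the run when $\|\theta_k-z\|>2r_*$ or $\lambda_k<\Lambda_*/2$. For small $c_*$, the projection onto $\Theta$ is inactive until then.

Apply Lemma~\ref{lem:drift} to $X_k=-(g_k+\zeta_k)$ with $\beta_k=b_k$. For large $\Lambda_*$, the second kind of stop has probability at most $\frac14$.

Let $V_k=\|\theta_k-z\|^2$. On the annulus $r_*/2\le\|\theta_k-z\|\le2r_*$, the variable $(V_{k+1}-V_k)/h_k$ is bounded and has conditional mean at most $-c$. For $k\ge j$ we have $h_k\le Lc_*/\log(j+2)$. Lemma~\ref{lem:drift} and a union bound over the starting index $j$ show that a passage from radius $r_*$ to radius $2r_*$ has probability at most $\sum_j(j+2)^{-c/c_*}$. This is at most $\frac14$ for small $c_*$.

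(b) Call iteration $k$ \emph{good} if $g_k<0$ or the event in~\eqref{eq:good} occurs. This has conditional probability at least $p_0$. Put $m_j=\lfloor j/(2\log_2(1/p_0))\rfloor$, and divide $[2^j,2^{j+1})$ into blocks of length $m_j$. The probability that no block is entirely good is at most $(1-2^{-j/2})^{\lfloor2^j/m_j\rfloor}$, which is summable over large $j$. Almost surely, then, a good block exists for every large $j$.

Suppose $\liminf g_k>0$. By~\eqref{eq:tele} and~\eqref{eq:slln}, $\liminf\lambda_k/B_k>0$. Hence $\lambda_k\to\infty$ and $h_k\log k\to\infty$, while $h_k\to0$. Projection onto $\Theta$ does not increase the distance to $\theta^\circ$, so each late good iteration lowers $\|\theta_k-\theta^\circ\|^2$ by at least $\nu h_k$. Over a good block in $[2^j,2^{j+1})$, the decrease is at least $\nu m_j\min_kh_k$, where the minimum is over the block. This tends to infinity with $j$, which contradicts the boundedness of $\Theta$.
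\end{proof}

\end{document}
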